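# Sinkhorn Robust Tests with Quadratic Cost Can Need Exponentially Many Samples on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust tests built on Sinkhorn uncertainty sets were proposed for problems with few training samples. We prove a limit on this approach for the quadratic transport cost. For every $\alpha<1/4$ we give a pair of two-component Gaussian mixtures in $\mathbb R^d$ that a linear support vector machine learns from a dimension-free number of samples. On this pair, with high probability, every exact Sinkhorn robust test has total error at least $\alpha-o(1)$ until the sample size reaches $e^{\Omega(d)}$, and $e^{O(d)}$ samples suffice. The bound holds simultaneously for all regularization parameters, radii, finite generating functions and thresholds, provided the zero detector is not minimax. It extends to exact solutions of the non-convex Sinkhorn problem whose worst-case errors are at most $1/2$. We also show that the Monte-Carlo program of Wang and Xie is not consistent, which answers their open question.

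## I. Introduction

When two hypotheses are known only through training samples, a test must allow for the error in estimating them. Robust testing surrounds each estimate with an uncertainty set and minimizes the worst-case risk. The idea goes back to Huber [2]. It was later developed for KL-divergence balls [3], [4] and for Wasserstein balls around empirical distributions [5], [6].

Wang and Xie [1] proposed Sinkhorn balls, whose least favorable distributions (LFDs) have densities on the whole sample space. Their test outperformed its competitors on 100-dimensional Gaussian mixtures with at most ten samples per hypothesis. Wang, Gao and Xie [8] then removed the convex surrogate from the objective. These results suggest a general guarantee: a well-tuned Sinkhorn test should need few samples whenever the mixtures are well separated. We know of no published lower bound on the training sample size for either formulation.

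Two lines of work come closest. The first shows that unequal variances mislead nearest-neighbor and related classifiers in high dimension, and that a scale adjustment repairs them [9], [10]. Our construction starts from this effect. Those analyses concern explicit rules, however. A Sinkhorn test reweights all its samples through an infinite-dimensional saddle-point problem, and the weights could conceivably supply the adjustment. The second line limits kernel methods. It includes an $\Omega(d^2)$ classification bound for the neural tangent kernel [11], an analysis of XOR-like mixtures [12], and a polynomial approximation barrier for kernel regression [13]. With polynomially many samples, these barriers concern nonlinear targets, so they do not explain failure on a problem that a hyperplane solves.

In this paper we show that the hoped-for guarantee is false. Throughout, we use the quadratic cost and the Lebesgue reference measure, as in the experiments of [1]. We make three contributions.

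1. We prove an $e^{\Omega(d)}$ sample lower bound for exact, non-degenerate Sinkhorn robust tests, even when they are tuned with knowledge of the true distributions. The proof has two steps.
   - (I) We show that the sample weights come from feasible Kantorovich potentials with non-negative dual value.
   - (II) We construct mixtures on which all such potentials rank two components in the wrong order.
2. We show that the exponential order is tight on these mixtures, and that a linear classifier needs only a constant number of samples. We extend the lower bound to exact solutions of the non-convex problem in [8] with value at most $1/2$.
3. We give training samples for which the Monte-Carlo program of [1] misses the true optimal value by almost its whole range, in the limit of infinitely many simulated points.

Section II defines the tests. Section III proves the main lower bound, Section IV gives the remaining results, and Section V discusses their scope. Deferred proofs are in the Appendix.

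*Notations:* Let $\mathbb F=\{0,1\}$, $[n]=\{1,\dots,n\}$ and $c(x,z)=\frac12\|x-z\|^2$. The density of $\mathcal N(0,vI_d)$ is $\varphi_v$. Null sets and essential suprema refer to Lebesgue measure.

## II. Problem Setup

For $k\in\mathbb F$, we observe independent samples $x_1^k,\dots,x_n^k$ from a distribution $\mathbb P_k$ on $\mathbb R^d$. A test that accepts $H_0$ on the set $E$ has risk
$$\mathcal R(E;\mathbb P_0,\mathbb P_1)=\mathbb P_0(E^c)+\mathbb P_1(E).$$

For $\varepsilon>0$ let $\mathbb Q_i^k=\mathcal N(x_i^k,\varepsilon I_d)$. By [1, Lemma 2 and Remark 2], the Sinkhorn ball around the $k$-th empirical distribution is
$$\mathcal P_k=\Big\{\frac1n\sum_{i=1}^n\gamma_i:\ \frac1n\sum_{i=1}^nD_{\rm KL}(\gamma_i\|\mathbb Q_i^k)\le\kappa_k\Big\}.\tag{1}$$
Here the $\gamma_i$ are probability measures, and $\kappa_k\ge0$ equals $\bar\rho_k/\varepsilon$ in the notation of [1].

A *generating function* is a convex non-decreasing function $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)=1$ and $\ell(-\infty)=0$. We require finite values, which all four examples in [1, Table I] have. Every such $\ell$ is strictly increasing on $[0,\infty)$ and satisfies $\ell(t)+\ell(-t)\ge2$. The minimax problem of [1], over measurable detectors $T:\mathbb R^d\to\mathbb R$, is
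$$V=\inf_T\sup_{P_0\in\mathcal P_0,\,P_1\in\mathcal P_1}\Phi(T;P_0,P_1),\qquad \Phi(T;P_0,P_1)=\mathbb E_{P_0}\ell(-T)+\mathbb E_{P_1}\ell(T).\tag{2}$$
LFDs are maximizers of $\Phi^*(P_0,P_1)=\inf_T\Phi(T;P_0,P_1)$ over $\mathcal P_0\times\mathcal P_1$. We always have $V\le2$, and $V=2$ is the degenerate case in which $T\equiv0$ is minimax.

**Definition 1 (Sinkhorn Robust Test).** Choose $\ell,\varepsilon,\kappa_0,\kappa_1$ such that $V<2$. Let the score $S$ be either a minimax detector of (2) or the likelihood ratio $\mathrm dP_0^*/\mathrm dP_1^*$ of a pair of LFDs. For any $\tau\in\mathbb R$, we call $E=\{S\ge\tau\}$ a *Sinkhorn robust test*.

The threshold is fixed in [1]. Leaving it free strengthens a lower bound.

### A. Preliminaries about Sinkhorn DRO

We need two facts from distributionally robust optimization (DRO). They are versions of [1, Proposition 1] and of the duality theorem in [7]. The Appendix proves them in the form used here, which allows unbounded losses.

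**Lemma 1 (Saddle Points).** *Minimax detectors and LFDs exist, and $V=\max_{\mathcal P_0\times\mathcal P_1}\Phi^*$. Hence any minimax detector and any pair of LFDs form a saddle point of $\Phi$.*

**Lemma 2 (Worst-Case Distributions).** *Let $f:\mathbb R^d\to[0,\infty)$ be measurable. Suppose that a feasible tuple $(\gamma_i)$ in (1) attains $W=\sup_{P\in\mathcal P_k}\mathbb E_Pf$, and that $W<\operatorname{ess\,sup}f$. Then there is $\beta\in[0,\infty)$, zero exactly when $\kappa_k=0$, such that*
$$Z_i:=\mathbb E_{\mathbb Q_i^k}e^{\beta f}<\infty,\qquad \mathrm d\gamma_i=Z_i^{-1}e^{\beta f}\,\mathrm d\mathbb Q_i^k .$$
*If $\beta>0$, then $W=\beta^{-1}\big(\kappa_k+\frac1n\sum_i\log Z_i\big)$.*

## III. Methodology

Fix parameters
$$0<\alpha<\tfrac14,\qquad \sigma^2>\frac{3-4\alpha}{1-4\alpha},\qquad b\ge\frac\sigma2,$$
and put $s=(\sigma^2-1)/2$. The condition on $\sigma$ says that $2s>(s+1)/(1-2\alpha)$. We can therefore fix $\alpha'\in(\alpha,1/4)$ and $\xi>0$ such that
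$$\Delta:=2s-\frac{s+1+\xi}{1-2\alpha'}>8\xi.\tag{3}$$
Finally, fix $0<\delta\le\sqrt{\xi/3}$. One valid choice is $\alpha=1/8$, $\sigma=3$, $b=3/2$, $\delta=0.2$, with $\alpha'=0.13$ and $\xi=0.12$. Below, $a$ is a small positive constant and $C$ is a large one. Both depend only on these parameters.

Let $e_1,e_2\in\mathbb R^d$ be orthogonal vectors of norm $\sqrt d$, and define
$$\begin{aligned}\mathbb P_0&=(1-\alpha)\,\mathcal N(-be_1+\delta e_2,\,I_d)+\alpha\,\mathcal N(be_1+\delta e_2,\,\sigma^2I_d),\\ \mathbb P_1&=(1-\alpha)\,\mathcal N(be_1-\delta e_2,\,I_d)+\alpha\,\mathcal N(-be_1-\delta e_2,\,\sigma^2I_d).\end{aligned}\tag{4}$$
We call a component *narrow* if its variance is $1$ and *wide* if it is $\sigma^2$. Its *site* is the sign of its $e_1$-coefficient. Each site holds the narrow component of one hypothesis and the wide component of the other. The hyperplane $\langle e_2,z\rangle=0$ separates the hypotheses with exponentially small error.

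**Theorem 1 (Exponential Lower Bound).** *Let $d\ge C$ and $1\le n\le e^{ad}$. With probability at least $(1-e^{-an})^2-e^{-ad}$ over training samples from (4), every Sinkhorn robust test $E$ satisfies*
$$\mathcal R(E;\mathbb P_0,\mathbb P_1)\ge\alpha\,(1-e^{-ad}).\tag{5}$$

One event covers all the tests in Definition 1. The bound therefore applies to cross validation and to any other way of selecting among them.

### A. Step 1: From Saddle Points to Kantorovich Potentials

We do not solve (2). We extract two linear conditions that its solution satisfies for every tuning and every training set.

**Proposition 1 (Potentials).** *Let $S$ be a score as in Definition 1. There are $\theta_0,\theta_1\ge0$ with $\theta_0+\theta_1=1$, and real numbers $u_i^k$, such that*
$$u_i^0+u_j^1\le c(x_i^0,x_j^1)\quad(i,j\in[n]),\qquad\quad \sum_iu_i^0+\sum_ju_j^1\ge0,\tag{6}$$
*and the following holds. Define*
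$$A_k(z)=\sum_{i=1}^n\exp\Big(\frac{\theta_ku_i^k-c(x_i^k,z)}{\varepsilon}\Big),\qquad h=\log\frac{A_0}{A_1}.\tag{7}$$
*For all $z,z'$ outside a null set, $S(z)>S(z')$ implies $h(z)\ge h(z')$.*

*Proof Sketch.* The potentials are rescaled logarithms of the constants $Z_i$ in Lemma 2. The adversary can move $\mathbb Q_i^0$ and $\mathbb Q_j^1$ to a common Gaussian between them, where the two losses add up to at least $2$. This gives the first inequality in (6). The second holds because a minimax detector is no worse than $T\equiv0$. ∎

For $n=1$, the monotonicity statement reflects the known form of KL-robust tests [3], [4]. Transport duality between two classes also appears in adversarial classification [14], [15]. What matters here is that (6) involves neither $\ell$, nor $\varepsilon$, nor the radii.

### B. Step 2: Reversing the Order of the Wide Components

For the analysis, we label each point with the component that generated it. Consider independent points $\omega,\omega'$ from components of variances $v,v'$. The mean of $c(\omega,\omega')/d$ is
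$$\frac{v+v'}2+2b^2\,\mathbf 1\{\text{different sites}\}+2\delta^2\,\mathbf 1\{\text{different hypotheses}\}.\tag{8}$$
Call the pair *typical* if $c(\omega,\omega')/d$ is within $\delta^2/2$ of (8). It is then within $\xi$ of the sum of the first two terms. Let $\alpha_k$ be the fraction of wide samples under hypothesis $k$. Call the training set *typical* if $\alpha_0,\alpha_1\le\alpha'$ and every pair of distinct samples is typical.

**Proposition 2 (Wrong Order).** *Let the training set be typical. For $k\in\mathbb F$, let $z_k$ be a point from the wide component of $\mathbb P_k$ that forms a typical pair with every training sample. Then for all $\varepsilon>0$, all $\theta_0,\theta_1\ge0$ with sum $1$, and all potentials satisfying (6),*
$$h(z_1)-h(z_0)\ge\Big(\frac\Delta2-4\xi\Big)\frac d\varepsilon>0 .$$

*Proof Sketch.* At a given site, a fresh point costs about $sd$ more to reach from a wide sample than from a narrow one. To compensate at both sites, the exponents $\theta_ku_i^k$ would have to favor the wide samples by a total of about $2sd$. The inequalities (6) allow only $(2s-\Delta)d$. ∎

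*Proof of Theorem 1.* By Gaussian and chi-square tail bounds, a given pair is atypical with probability at most $C_1e^{-a_1d}$, for constants $a_1,C_1>0$. Take $a\le\min\{a_1/4,\,2(\alpha'-\alpha)^2\}$. Hoeffding's inequality gives $\alpha_0,\alpha_1\le\alpha'$ with probability at least $(1-e^{-an})^2$.

Draw $z_0,z_1$ from the two wide components, independently of the training set. Let $q$ be the conditional probability, given the labeled training set, that one of them forms an atypical pair with some sample. Then $\mathbb Eq\le4nC_1e^{-a_1d}$. By a union bound and Markov's inequality, the probability that some training pair is atypical or that $q>e^{-ad}$ is at most
$$C_1\big(2n^2+4ne^{ad}\big)e^{-a_1d}\le e^{-ad}$$
for $d\ge C$. So, with the stated probability, the training set is typical and $q\le e^{-ad}$. This event does not involve any test.

On this event, take any Sinkhorn robust test $E=\{S\ge\tau\}$. If $z_0\in E$ and $z_1\notin E$, then $S(z_0)>S(z_1)$. By Proposition 1, this almost surely forces $h(z_0)\ge h(z_1)$. By Proposition 2, that has conditional probability at most $q$. Hence the errors on the two wide components add up to at least $1-q$. Each wide component has weight $\alpha$, which gives (5). ∎

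## IV. Applications and Extensions

### A. Sample Complexity on Gaussian Mixtures

The next result shows that (4) is an easy problem, and that the exponential order in Theorem 1 is correct.

**Proposition 3 (Upper Bounds).** *Consider (4) with $d\ge C$.*

1. *Let $C\le n\le e^{ad}$. With probability at least $1-e^{-an}-e^{-ad}$, the hard-margin linear support vector machine without intercept exists and has risk at most $e^{-ad}$.*
2. *Let $n\ge e^{Cd}$. Take $\ell(t)=(1+t)_+$, $\kappa_0=\kappa_1=0$ and $\varepsilon=\delta^2/(4\sigma^2)$. The Sinkhorn robust test $\{\mathrm dP_0^*/\mathrm dP_1^*\ge1\}$ has expected risk at most $e^{-ad}$.*

Thus the best Sinkhorn robust test needs $e^{\Theta(d)}$ samples to reach a sufficiently small constant expected risk, while a linear classifier needs $O(1)$.

**Remark 1 (The Kernel Is Not the Obstacle).** Suppose all four components appear in the training set. In (7), replace the weight $e^{\theta_ku_i^k/\varepsilon}$ of each sample by $e^{vd/(2\varepsilon)}/n'$, where $v$ and $n'$ are the variance and sample count of its component. Let $z$ come from $\mathbb P_k$ and form a typical pair with every sample. Then (8) gives $A_k(z)\ge e^{\delta^2d/\varepsilon}A_{1-k}(z)$. So accurate Gaussian kernel rules with positive weights exist at every bandwidth. Problem (2) never selects them.

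### B. Non-Convex Robust Testing

The formulation in [8] allows a separate parameter $\varepsilon_k$ for each set $\mathcal P_k$. It seeks a measurable set $E$ that minimizes
$$\max\Big\{\sup_{P\in\mathcal P_0}P(E^c),\ \sup_{P\in\mathcal P_1}P(E)\Big\}.\tag{9}$$
A fair coin has both errors equal to $1/2$, so values above $1/2$ give no useful guarantee.

**Theorem 2 (Non-Convex Tests).** *On the event in the proof of Theorem 1, the following holds for all $\varepsilon_0,\varepsilon_1>0$ and $\kappa_0,\kappa_1\ge0$. Every minimizer $E$ of (9) over measurable sets, with value at most $1/2$, satisfies (5).*

The algorithms in [8] restrict the detector to a random feature class. Theorem 2 concerns the unrestricted problem that they approximate.

### C. Monte-Carlo Approximation

In [1, Section III-B], the value $V$ is estimated as follows. For each $i$, draw $m$ points from each of $\mathbb Q_i^0$ and $\mathbb Q_i^1$. Let $\hat{\mathbb G}_i$ be the empirical distribution of these $2m$ points, and set
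$$\mathrm d\nu_i^k=\frac{2\,\mathrm d\mathbb Q_i^k}{\mathrm d(\mathbb Q_i^0+\mathbb Q_i^1)}\,\mathrm d\hat{\mathbb G}_i .$$
Write $|\nu|$ for total mass. The estimate $V_m$ is the maximum of $\Phi^*(P_0,P_1)$ over non-negative measures $\gamma_i^k\ll\nu_i^k$, where
$$|\gamma_i^k|=|\nu_i^k|,\qquad \frac1n\sum_i\int\log\frac{\mathrm d\gamma_i^k}{\mathrm d\nu_i^k}\,\mathrm d\gamma_i^k\le\kappa_k,\qquad P_k=\frac{\sum_i\gamma_i^k}{\sum_i|\nu_i^k|}.$$
Both $V$ and $V_m$ lie in $[0,2]$. Wang and Xie ask whether $V_m\to V$. The consistency result in [8] concerns a different program, with a finite-dimensional detector.

**Theorem 3 (Inconsistency).** *Fix $\ell$, $\varepsilon>0$, $\kappa_0,\kappa_1\ge0$ and $\eta>0$. There are $n$, $d$ and training samples such that $V\ge2-\eta$, while $\limsup_{m\to\infty}V_m\le\eta$ almost surely for every ordering of the samples within each hypothesis.*

The reason is that the measures $\hat{\mathbb G}_i$ have disjoint supports. The program sees the overlap of $\mathbb Q_i^0$ with $\mathbb Q_i^1$, but never its overlap with $\mathbb Q_j^1$ for $j\ne i$.

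## V. Conclusion

With quadratic cost, exact Sinkhorn robust tests can need exponentially many samples on Gaussian mixtures that a linear classifier learns from a constant number. A small-sample guarantee must therefore assume more than separation, or change the method. Theorems 1 and 2 do not cover learned costs, restricted detector classes, approximate minimizers, or the nearest-neighbor output of [1, Algorithm 1]. Our example also needs unequal variances. We do not know whether a similar bound holds for mixtures with a common covariance, or whether the risk level $1/4$ can be raised toward $1$.

## Appendix: Proofs of Technical Results

Write $\bar p_k(z)=\frac1n\sum_i\varphi_\varepsilon(z-x_i^k)$ for the density at the center of $\mathcal P_k$. We use the Gibbs variational principle. For $f\ge0$ and a probability measure $Q$, it states that
$$\log\mathbb E_Qe^f=\sup_\gamma\{\mathbb E_\gamma f-D_{\rm KL}(\gamma\|Q)\},$$
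where $\gamma$ ranges over probability measures of finite divergence. If the supremum is finite and attained, the maximizer is proportional to $e^fQ$.

**Proof of Lemma 1.** Identify a feasible tuple in (1) with its densities in $\prod_iL^1(\mathbb Q_i^k)$. The feasible set is convex, closed and uniformly integrable, so it is weakly compact by the Dunford–Pettis theorem. For bounded $T$, the function $\Phi$ is affine and weakly continuous in the tuples. It is convex and sup-norm continuous in $T$. Sion's minimax theorem [16] therefore gives
$$\inf_{T\text{ bounded}}\ \max_{\mathcal P_0\times\mathcal P_1}\Phi=\max_{\mathcal P_0\times\mathcal P_1}\ \inf_{T\text{ bounded}}\Phi .$$
Clipping $T$ to $[-M,M]$ keeps the losses below $\max\{1,\ell(\pm T)\}$. By dominated convergence, the inner infimum on the right equals $\Phi^*$. Hence LFDs exist and $V\le\max\Phi^*$. The reverse inequality is weak duality.

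Now let $(T_j)$ be a minimizing sequence for (2). We have $\ell(t)+\ell(-t)\ge\ell'_+(0)|t|$ with $\ell'_+(0)>0$. So $(T_j)$ is bounded in $L^1(\min\{\bar p_0,\bar p_1\}\,\mathrm dz)$. Komlós' theorem [17] states that a sequence bounded in $L^1$ of a finite measure has a subsequence whose Cesàro means converge almost everywhere to an integrable function. By convexity and Fatou's lemma, this limit is a minimax detector. ∎

**Proof of Lemma 2.** If $\kappa_k=0$, then $\gamma_i=\mathbb Q_i^k$ and we take $\beta=0$. Otherwise, let $w(\kappa)$ be the worst-case value at radius $\kappa$. This function is non-negative, non-decreasing and concave. It is finite at $\kappa_k>0$, hence finite everywhere. Let $\lambda\ge0$ be a supergradient at $\kappa_k$. Every tuple $(\gamma_i')$ of finite divergence satisfies
$$\frac1n\sum_i\big[\mathbb E_{\gamma_i'}f-\lambda D_{\rm KL}(\gamma_i'\|\mathbb Q_i^k)\big]\le W-\lambda\kappa_k .$$
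Since $(\gamma_i)$ is feasible and attains $W$, it gives equality. If $\lambda=0$, conditioning each $\mathbb Q_i^k$ on $\{f>W\}$ violates the inequality. So $\lambda>0$, and each $\gamma_i$ maximizes its own summand. The Gibbs principle with $\beta=1/\lambda$ gives all the claims. ∎

**Proof of Proposition 1.** By Lemma 1, the score belongs to a saddle point $(T,P_0^*,P_1^*)$. Put $f^0=\ell(-T)$, $f^1=\ell(T)$ and $W_k=\mathbb E_{P_k^*}f^k$. Then $W_k=\sup_{P\in\mathcal P_k}\mathbb E_Pf^k$ and $W_0+W_1=V<2$.

If $W_k\ge\operatorname{ess\,sup}f^k$, then $f^{1-k}\ge2-W_k$ almost everywhere, which gives $V\ge2$. So Lemma 2 applies to both hypotheses and yields $\beta_k$ and $Z_i^k$. Define
$$F_i^k=\begin{cases}\beta_k^{-1}\log Z_i^k,&\beta_k>0,\\ \mathbb E_{\mathbb Q_i^k}f^k,&\beta_k=0.\end{cases}$$
In both cases, $Z_i^k=e^{\beta_kF_i^k}$ and $\frac1n\sum_iF_i^k\le W_k$.

*The inequalities (6).* Let $\beta=\beta_0+\beta_1$. If $\beta=0$, take $\theta_k=1/2$ and $u_i^k=0$, which satisfy (6). Otherwise take
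$$\theta_k=\beta_k/\beta,\qquad u_i^k=\varepsilon\beta\,(1-F_i^k).$$
The sum of all the potentials is at least $n\varepsilon\beta(2-V)\ge0$.

Fix $i,j$, write $c_{ij}=c(x_i^0,x_j^1)$, and let $\mu=\mathcal N(\theta_1x_i^0+\theta_0x_j^1,\varepsilon I_d)$. Its divergences from $\mathbb Q_i^0$ and $\mathbb Q_j^1$ are $\theta_0^2c_{ij}/\varepsilon$ and $\theta_1^2c_{ij}/\varepsilon$. The Gibbs principle gives
$$\mathbb E_\mu f^0\le F_i^0+\frac{\theta_0c_{ij}}{\varepsilon\beta},\qquad \mathbb E_\mu f^1\le F_j^1+\frac{\theta_1c_{ij}}{\varepsilon\beta}.$$
If $\beta_0=0$, the first bound holds because $\mu=\mathbb Q_i^0$, and similarly for the second. Adding the bounds and using $f^0+f^1\ge2$ gives $u_i^0+u_j^1\le c_{ij}$.

*Monotonicity.* Since $1/Z_i^k=e^{-\beta_k}e^{\theta_ku_i^k/\varepsilon}$, the density of $P_k^*$ is a constant multiple of $e^{\beta_kf^k}A_k$. The likelihood ratio $L=\mathrm dP_0^*/\mathrm dP_1^*$ is therefore positive and finite, and
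$$h=\log L-\beta_0\ell(-T)+\beta_1\ell(T)+\text{const}\tag{10}$$
almost everywhere. Since $T$ minimizes $\Phi(\cdot\,;P_0^*,P_1^*)$, the number $T(z)$ minimizes $t\mapsto L(z)\ell(-t)+\ell(t)$ outside a null set.

Take $z,z'$ outside these null sets, with values $(L,T)$ and $(L',T')$. The two optimality conditions give
$$L\,[\ell(-T)-\ell(-T')]\le\ell(T')-\ell(T)\le L'\,[\ell(-T)-\ell(-T')].$$
If $L>L'$, it follows that $\ell(-T)\le\ell(-T')$ and $\ell(T)\ge\ell(T')$. As $t\mapsto\ell(t)-\ell(-t)$ is strictly increasing, $T\ge T'$. Exchanging $z$ and $z'$ shows that $T>T'$ implies $L\ge L'$. So, for either score, $S(z)>S(z')$ gives both $L\ge L'$ and $T\ge T'$. By (10), $h(z)\ge h(z')$. ∎

**Proof of Proposition 2.** Let $I$ index the samples from one component of hypothesis $k$. If $I$ is non-empty, Jensen's inequality gives a number $\bar u$ between the mean and the maximum of $(u_i^k)_{i\in I}$ such that
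$$\sum_{i\in I}e^{\theta_ku_i^k/\varepsilon}=|I|\,e^{\theta_k\bar u/\varepsilon}.$$
Denote these numbers by $\bar u_N^k$ for the narrow component and $\bar u_W^k$ for the wide one. Terms for an empty group are omitted below.

Put $M=(s+1+\xi)d$. By typicality, a narrow and a wide sample at the same site have cost at most $M$. Apply the first part of (6) to the group maxima and the second part to the group means. This gives
$$\bar u_N^0+\bar u_W^1\le M,\qquad \bar u_W^0+\bar u_N^1\le M,\qquad \sum_{k\in\mathbb F}\big[(1-\alpha_k)\bar u_N^k+\alpha_k\bar u_W^k\big]\ge0 .$$
Suppose $\alpha_k>0$. Eliminating the potentials of hypothesis $1-k$ from the last inequality yields
$$0\le M-(1-\alpha_0-\alpha_1)(\bar u_W^k-\bar u_N^k).$$
Therefore
$$\bar u_W^k-\bar u_N^k\le\frac M{1-2\alpha'}=(2s-\Delta)d.\tag{11}$$

Put $t=d/\varepsilon$ and $g=e^{-2b^2t}$. Since $2b^2\ge s$, we have $g\le e^{-st}$. Up to an error of $\xi$, the costs divided by $d$ are as follows.

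| | narrow sample of $H_k$ | wide sample of $H_k$ |
|---|---|---|
| $z_{1-k}$ | $s+1$ | $2s+1+2b^2$ |
| $z_k$ | $s+1+2b^2$ | $2s+1$ |

Let $y_k$ be $e^{-st}$ times the ratio of the total weight of the wide samples in $A_k$ to that of the narrow samples. The table gives
$$\frac{A_k(z_{1-k})}{A_k(z_k)}\ge e^{-2\xi t}\,\frac{1+gy_k}{g+y_k}.\tag{12}$$
By (11) and $\alpha_k/(1-\alpha_k)\le1/3$,
$$y_k\le\tfrac13\exp\big([\theta_k(2s-\Delta)-s]\,t\big).$$
This also holds when $\alpha_k=0$, since then $y_k=0$.

Put $\zeta=e^{-\Delta t}$. Using $\theta_0+\theta_1=1$ and $0<\Delta<2s$, we obtain
$$y_0y_1\le\zeta/9,\qquad gy_k\le\zeta/3,\qquad g^2\le\zeta .$$
In particular, $(g+y_0)(g+y_1)\le16\zeta/9$. Hence
$$\prod_{k\in\mathbb F}\frac{1+gy_k}{g+y_k}=1+\frac{(1-g^2)(1-y_0y_1)}{(g+y_0)(g+y_1)}\ge1+\frac{(1-\zeta)\cdot8/9}{16\zeta/9}=\frac{1+\zeta}{2\zeta}\ge\zeta^{-1/2}.$$
Multiplying (12) over $k\in\mathbb F$ gives $h(z_1)-h(z_0)\ge(\Delta/2-4\xi)t$. ∎

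**Proof of Proposition 3.** *Part 1.* The support vector machine accepts $H_0$ when $\langle w,z\rangle\ge0$, where $w$ minimizes $\|w\|$ subject to $(-1)^k\langle w,x_i^k\rangle\ge1$ for all $i,k$. Consider three events:

- every sample satisfies $(-1)^k\langle e_2,x_i^k\rangle\ge\delta d/2$;
- every component has $n'\ge\alpha n/2$ samples;
- every component's sample mean is within $\sigma\sqrt{2d/n'}$ of its true mean.

They all hold except with probability $2ne^{-\delta^2d/(8\sigma^2)}+4e^{-\alpha^2n/2}+4e^{-d/8}$. This is at most $e^{-an}+e^{-ad}$ for suitable $a$ and $C$.

On these events, $2e_2/(\delta d)$ is feasible, so $\|w\|\le2/(\delta\sqrt d)$. Take $C\ge64\sigma^2/(\alpha\delta^2)$. Averaging the constraints over a component with mean $\mu$ gives
$$(-1)^k\langle w,\mu\rangle\ge1-\frac{2\sigma}\delta\sqrt{\frac2{n'}}\ge\frac12 .$$
The error on each component is therefore at most $\exp(-1/(8\sigma^2\|w\|^2))\le e^{-\delta^2d/(32\sigma^2)}$.

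*Part 2.* Here the LFDs have densities $\bar p_0$ and $\bar p_1$. Almost surely these differ, so $V=2\int\min\{\bar p_0,\bar p_1\}<2$. The test is $E=\{\bar p_0\ge\bar p_1\}$.

Let $q_k=\mathbb P_k*\varphi_\varepsilon$. By (3), $\delta<\sigma$, so $\varepsilon\le\sigma^2$. Under $(q_0,q_1)$, the test $\{\langle e_2,z\rangle\ge0\}$ thus has risk at most $2e^{-\delta^2d/(4\sigma^2)}=2e^{-\varepsilon d}$. The risk of $E$ exceeds the optimal risk for this pair by at most $\sum_k\|\bar p_k-q_k\|_1$. Using $\varphi_\varepsilon^2=(4\pi\varepsilon)^{-d/2}\varphi_{\varepsilon/2}$ and $\int\sqrt{\varphi_v}=(8\pi v)^{d/4}$, we get
$$\mathbb E\|\bar p_k-q_k\|_1\le n^{-1/2}\int\sqrt{\mathbb P_k*\varphi_\varepsilon^2}\le2n^{-1/2}\big(1+2\sigma^2/\varepsilon\big)^{d/4}.$$
This is at most $e^{-\varepsilon d}$ when $n\ge e^{Cd}$.

Finally, $\varphi_v\le e^{\varepsilon d/2}\varphi_{v+\varepsilon}$ for $v\ge1$, so the density of $\mathbb P_k$ is at most $e^{\varepsilon d/2}q_k$. The expected risk under $(\mathbb P_0,\mathbb P_1)$ is therefore at most $4e^{-\varepsilon d/2}$. ∎

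**Proof of Theorem 2.** Let $B_0=E^c$ and $B_1=E$ be the error sets, and write $\Gamma_k(B)=\sup_{P\in\mathcal P_k}P(B)$. Both error sets have positive measure, since otherwise one error would equal $1$. The suprema are attained by weak compactness. So Lemma 2 applies to $f=\mathbf 1_{B_k}$ and yields $\beta_k$, $Z_i^k$ and $\gamma_i^k$.

Put $w_i^k=1/Z_i^k$. Then
$$0<w_i^k\le1,\qquad \frac1n\sum_iw_i^k\ge\frac1n\sum_i\gamma_i^k(B_k^c)\ge\frac12.\tag{13}$$
In this proof, let $A_k(z)=\frac1n\sum_iw_i^k\varphi_{\varepsilon_k}(z-x_i^k)$. If $\beta_k>0$, the Gibbs principle gives, for every measurable $B$,
$$\Gamma_k(B)\le\frac1{\beta_k}\Big(\kappa_k+\frac1n\sum_i\log\big[1+(e^{\beta_k}-1)\mathbb Q_i^k(B)\big]\Big).$$
Equality holds at $B=B_k$ by Lemma 2. Bounding each logarithm by its tangent at $\mathbb Q_i^k(B_k)$ shows that
$$\int_BA_k<\int_{B_k}A_k\quad\Longrightarrow\quad\Gamma_k(B)<\Gamma_k(B_k).\tag{14}$$
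If $\beta_k=0$, then $\Gamma_k(B)=\int_BA_k$, and (14) holds too.

We claim that $A_0(z)/A_1(z)\ge A_0(z')/A_1(z')$ for almost every $(z,z')\in E\times E^c$. Otherwise, for some $\tau>0$, both $E\cap\{A_0<\tau A_1\}$ and $E^c\cap\{A_0>\tau A_1\}$ have positive measure. Choose a subset of each on which $A_0+\tau A_1$ has the same positive integral. Exchanging these subsets strictly lowers both $\int_{E^c}A_0$ and $\int_EA_1$. By (14), this contradicts the optimality of $E$.

Now take $z_0,z_1$ as in Proposition 2. Inequality (12) holds for any positive weights, now with $t=d/\varepsilon_k$. Put $\zeta=e^{-st}$ and $\varrho=2\alpha'/(1-2\alpha')<1$. By (13), the wide samples have total weight at most $\alpha'n$ and the narrow ones at least $(1/2-\alpha')n$. So $y_k\le\varrho\zeta$. Since also $g\le\zeta$,
$$\frac{1+gy_k}{g+y_k}=1+\frac{(1-g)(1-y_k)}{g+y_k}\ge1+\frac{1-\varrho}{1+\varrho}\Big(\frac1\zeta-1\Big)\ge e^{(1-4\alpha')st}.$$
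The last step uses $(1-\varrho)/(1+\varrho)=1-4\alpha'$ and the concavity of $x\mapsto x^{1-4\alpha'}$.

By (3), $8\xi<2s-s/(1-2\alpha')\le2(1-4\alpha')s$. Hence (12) gives $A_k(z_{1-k})>A_k(z_k)$ for both $k$, and $A_0/A_1$ is strictly larger at $z_1$ than at $z_0$. By the claim, outside a null set of such pairs, $E$ errs on $z_0$ or on $z_1$. The last paragraph of the proof of Theorem 1 now gives (5). ∎

**Proof of Theorem 3.** Let $d=2n$, and take the $2n$ training samples to be mutually orthogonal, each of norm $R\sqrt\varepsilon$. The argument below applies to every ordering.

The chi-square divergence of $\bar p_k$ from $\varphi_\varepsilon$ equals
$$\frac1{n^2}\sum_{i,j}e^{\langle x_i^k,x_j^k\rangle/\varepsilon}-1=\frac{e^{R^2}-1}n .$$
Since $\ell(t)+\ell(-t)\ge2$,
$$V\ge2\int\min\{\bar p_0,\bar p_1\}=2-\|\bar p_0-\bar p_1\|_1\ge2-2\sqrt{e^{R^2}/n}.\tag{15}$$

Almost surely, the supports of $\hat{\mathbb G}_1,\dots,\hat{\mathbb G}_n$ are disjoint. For $t>0$, we may therefore define a detector separately on each support. On the $i$-th one, let $T=t$ at points closer to $x_i^0$ than to $x_i^1$, and $T=-t$ elsewhere.

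Let $B_i^k$ be the half-space of points at least as close to $x_i^{1-k}$ as to $x_i^k$, and put $\tau=R^2/4$. The strong law of large numbers gives $|\nu_i^k|\to1$ and
$$\nu_i^k(B_i^k)\to\mathbb Q_i^k(B_i^k)=\Pr\{\mathcal N(0,1)\ge R/\sqrt2\}\le e^{-\tau}.$$
Apply the inequality $xy\le x\log x-x+e^y$ with $x=\mathrm d\gamma_i^k/\mathrm d\nu_i^k$ and $y=\tau\mathbf 1_{B_i^k}$, and integrate against $\nu_i^k$. Because $|\gamma_i^k|=|\nu_i^k|$, every feasible solution satisfies
$$\frac\tau n\sum_i\gamma_i^k(B_i^k)\le\kappa_k+\frac{e^\tau}n\sum_i\nu_i^k(B_i^k).$$
Bounding $\Phi^*$ by $\Phi(T;\cdot,\cdot)$ now gives, almost surely,
$$\limsup_{m\to\infty}V_m\le2\ell(-t)+\frac{4(\kappa_0+\kappa_1+2)}{R^2}\,\ell(t).\tag{16}$$
Choose $t$ and then $R$ so that the right side of (16) is at most $\eta$. Then choose $n$ so that the right side of (15) is at least $2-\eta$. ∎
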